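\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Proposition}{Proposition}
\newcommand{\Ex}{{\sf E}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\Cov}{{\sf Cov}}
\newcommand{\MSE}{{\rm MSE}}
\newcommand{\CN}{{\cal N}_{\mathbb C}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\calE}{{\cal E}}
\newcommand{\sfj}{{\sf j}}
\newcommand{\sfA}{{\sf A}}
\newcommand{\sfB}{{\sf B}}
\newcommand{\qU}{{\bf U}}
\newcommand{\qx}{{\bf x}}
\newcommand{\qz}{{\bf z}}
\newcommand{\qp}{{\bf p}}
\newcommand{\qr}{{\bf r}}

\begin{document}
\title{State Evolution of Generalized Turbo Signal Recovery: Which Unitary Matrices, and at What Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this study, we determine the unitary matrices for which generalized turbo signal recovery follows its state evolution. Rows are selected at random from a deterministic $N\times N$ unitary matrix $\qU$, and the quantizer is symmetric. The signal is i.i.d.\ from a finite Gaussian mixture that is invariant under quarter turns, such as a Bernoulli-Gaussian or square QAM prior. Over any fixed number of iterations, the deviation from state evolution is bounded by a power of $\kappa(\qU)=\frac1N\sum|U_{mi}|^4$. Conversely, state evolution holds throughout this class of models only if $\kappa(\qU)\to0$. For one-bit measurements of sparse Bernoulli-Gaussian signals and large $N$, the cheapest transform that follows state evolution within a small error $\epsilon$ has $\Theta(N\log(1/\epsilon))$ two-point butterflies.
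\end{abstract}

\section{Introduction}

Compressed sensing recovers a structured signal from a small number of measurements, which in practice are quantized. Rows of the discrete Fourier transform (DFT) make an attractive sensing matrix because they can be applied in $O(N\log N)$ operations. Ma {\em et al.} \cite{Ma15} designed a turbo algorithm for such matrices. Liu, Wen, Jin, and You \cite{Liu16} extended it to quantized measurements under the name generalized turbo signal recovery (GTurbo-SR). Their model draws rows at random from a unitary matrix. They derived a state evolution (SE) for the mean-square error (MSE) by a heuristic central limit argument and confirmed it by simulations with a scrambled DFT. We ask how far this result extends: for which unitary matrices is the SE true, and is the cost $N\log N$ needed to obtain it?

For matrices with Haar-distributed singular vectors, SE has since been proved for linear \cite{Rangan19,Takeuchi20} and nonlinear \cite{Fletcher18,Cademartori} measurements. Structured real matrices, randomized by signs or signed permutations, were treated in \cite{DLS,DSL,WZF}. Gorini {\em et al.} \cite{Gorini} removed the randomization for polynomial iterations, after projecting out the all-ones vector. These results on structured matrices are limit theorems without a rate. They ask for nearly flat matrices, with entries of size at most $N^{-1/2+o(1)}$. For generalized linear models, the identification of universality classes is left as future work in \cite{Zhang26}.

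This study shows that both questions are governed by
\begin{equation}
\kappa(\qU)\triangleq\frac1N\sum_{m,i}|U_{mi}|^4\in[1/N,1].
\end{equation}
We assume a symmetric quantizer, an i.i.d.\ finite Gaussian mixture prior that is invariant under quarter turns, and a fixed number of iterations. Then the deviation from the SE is at most $C\kappa(\qU)^c$ for \emph{every} unitary $\qU$ (Proposition~\ref{p:se}). This proves the prediction of \cite{Liu16} for the DFT itself, with a polynomial rate and without scrambling. It also replaces flatness by the condition $\kappa\to0$, however slowly. The condition is necessary if the SE is to hold for one-bit measurements at all Bernoulli-Gaussian (BG) sparsity rates (Proposition~\ref{p:iff}). For one-bit measurements of a sparse BG signal and large $N$, accuracy $\epsilon$ costs $\Theta(N\log(1/\epsilon))$ butterflies (Proposition~\ref{p:cost}).

In place of the diagram expansions of \cite{DLS,DSL,WZF,Gorini}, we prove by induction that the Jacobians of the iteration inherit a small $\ell_4$ norm from $\qU$. We then apply the second-order Poincar\'e method of Chatterjee \cite{Chatterjee}, as developed in \cite{NP}. The divergence-free form of the iteration is due to Ma and Ping \cite{OAMP}, and alternating centered products are standard in free probability \cite{AF}. Gaussian interpolation was used for message passing on Wigner matrices in \cite{ChenLam}. The entropy count of butterflies is due to Ailon \cite{Ailon}.

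{\em Notations}---We write $\sfj=\sqrt{-1}$, and $\CN(\mu,v)$ is the proper complex Gaussian law, a point mass if $v=0$. We identify $\bbC^d$ with $\mathbb R^{2d}$; derivatives, transposes, and covariance matrices refer to the real coordinates. The derivative in direction $h$ is $\partial_h$, and $W_2$ is the quadratic Wasserstein distance. The positive constants $C$ and $c$ may change from line to line and never depend on $N$ or on the matrix.

\section{Problem Formulation}\label{s:model}

Let $\qU\in\bbC^{N\times N}$ be a deterministic unitary matrix and $\qz=\qU\qx$. The entries of $\qx$ are i.i.d.\ with law ${\sf P_X}$. We assume that ${\sf P_X}$ is a finite mixture of laws $\CN(\mu_q,\varsigma_q)$ with $\varsigma_q\ge0$, that it is invariant under $x\mapsto\sfj x$, and that $\Ex|x|^2=1$. Examples are square QAM and the BG prior
\begin{equation}
(1-\rho)\delta_0+\rho\,\CN(0,1/\rho).
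\end{equation}
Row $m$ is selected if $S_m=1$, where the $S_m$ are i.i.d.\ Bernoulli with mean $\alpha\in(0,1]$. For each selected row we observe
\begin{equation}
\tilde y_m={\sf Q}_c(z_m+n_m),\qquad n_m\sim\CN(0,\sigma^2),\quad\sigma^2\ge0.
\end{equation}
All the $x_i$, $n_m$, and $S_m$ are independent. The map ${\sf Q}_c$ quantizes the real and imaginary parts with the same thresholds, which form a finite nonempty set symmetric about zero. The uniform quantizers of \cite{Liu16} are of this kind. We call $({\sf P_X},{\sf Q}_c,\alpha,\sigma^2)$ the \emph{model}.

GTurbo-SR starts from $\qp^0={\bf 0}$ and $\hat v^0=1$. At iteration $t\ge1$, module A computes the posterior mean $\hat z^t_m$ and the posterior variance of $z_m$. It uses the prior $\CN(p_m^{t-1},\hat v^{t-1})$ and the observation, if any, in row $m$. With $\hat a^t$ the average of the $N$ variances, it sets
\begin{equation}\label{e:A}
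\hat\eta^t=\frac1{\hat a^t}-\frac1{\hat v^{t-1}},\quad
\qr^t=\frac1{\hat\eta^t}\qU^H\Big(\frac{\hat\qz^t}{\hat a^t}-\frac{\qp^{t-1}}{\hat v^{t-1}}\Big).
\end{equation}
Module B computes the posterior mean $\hat x_i^t$ and variance of $x_i\sim{\sf P_X}$, treating $r_i^t-x_i$ as independent $\CN(0,1/\hat\eta^t)$ noise. With $\hat b^t$ the average of these variances, it sets
\begin{equation}\label{e:B}
\frac1{\hat v^t}=\frac1{\hat b^t}-\hat\eta^t,\quad
\qp^t=\hat v^t\,\qU\Big(\frac{\hat\qx^t}{\hat b^t}-\hat\eta^t\qr^t\Big).
\end{equation}
The two modules estimate $\qx$ with errors
\[
\MSE_\sfA^t=\tfrac1N\|\qU^H\hat\qz^t-\qx\|^2,\quad
\MSE_\sfB^t=\tfrac1N\|\hat\qx^t-\qx\|^2 .
\]
The SE predicts these errors to be $a^t$ and $b^t$, where $v^0=1$ and
\begin{equation}\label{e:SE}
\begin{aligned}
a^t&=v^{t-1}-\alpha(v^{t-1})^2\vartheta(v^{t-1}), &\eta^t&=\frac1{a^t}-\frac1{v^{t-1}},\\
b^t&={\sf mmse}(\eta^t), &\frac1{v^t}&=\frac1{b^t}-\eta^t .
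\end{aligned}
\end{equation}
Here ${\sf mmse}(\eta)$ is the minimum MSE of $x\sim{\sf P_X}$ in $\CN(0,1/\eta)$ noise, and
\begin{equation}\label{e:theta}
\vartheta(v)=\frac12\sum_I\Ex\frac{\Psi_I'(p)^2}{\Psi_I(p)},\qquad p\sim{\cal N}\Big(0,\frac{1-v}2\Big).
\end{equation}
The sum is over the quantizer intervals, and $\Psi_I(p)$ is the mass of $I$ under ${\cal N}(p,(v+\sigma^2)/2)$.\footnote{The factor $1/2$ in (\ref{e:theta}) is absent from the formula printed in \cite{Liu16}. Without it, noiseless one-bit measurements with $\alpha=1$ would give $a^1=1-4/\pi<0$.} An observation moves each real posterior mean by $\frac v2\Psi_I'/\Psi_I$. Thus $a^t$ is the minimum MSE of module A when its Gaussian prior is correct and $z\sim\CN(0,1)$. Induction gives $0<a^t<v^{t-1}$, $0<b^t\le1/(1+\eta^t)$, and $0<v^t\le1$.

Our aim is to bound, from above and from below, the deviation
\begin{equation}
\calE_T(\qU)\triangleq\Ex\min\{1,\Lambda_T\},
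\end{equation}
where $\Lambda_T=\max_{t\le T}(|\MSE_\sfA^t-a^t|+|\MSE_\sfB^t-b^t|)$. We set $\Lambda_T=\infty$ if a variance computed in the first $T$ iterations fails to be positive and finite.

\section{Gaussian Limit of Smooth Recursions}\label{s:smooth}

We first study an auxiliary recursion. Let $H$ be an $N\times N$ Hermitian unitary matrix, so that $H^2=I$, and let $\kappa=\kappa(H)$. Fix a width $d$ and a depth $K$. The \emph{seeds} $\xi_1,\dots,\xi_N\in\bbC^d$ have independent ${\cal N}(0,1)$ real coordinates. For $k=1,\dots,K$, define vectors in $\bbC^d$ by
\begin{equation}\label{e:rec}
u_i^k=f^k(\xi_i,w_i^1,\dots,w_i^{k-1}),\quad w_m^k=\sum_iH_{mi}u_i^k .
\end{equation}
The state of site $i$ is $\zeta_i=(\xi_i,w_i^1,\dots,w_i^K)$. We assume that each $f^k$ is \emph{equivariant}, that is, $f^k(\sfj\zeta)=\sfj f^k(\zeta)$.

The \emph{Gaussian limit} $\zeta_*=(\xi_*,w_*^1,\dots,w_*^K)$ is defined layer by layer. The vector $\xi_*$ has the law of $\xi_1$. The $w_*^k$ are centered, jointly Gaussian, and independent of $\xi_*$, with
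\begin{equation}
\Ex\,w_*^k(w_*^{k'})^T=\Sigma_{kk'}\triangleq\Ex f^k(\zeta_*)f^{k'}(\zeta_*)^T .
\end{equation}
By induction, $\zeta_*$ and $\sfj\zeta_*$ have the same law, and each $\Sigma_{kk'}$ commutes with $\sfj$. We call the recursion \emph{smooth} if the $f^k$ have continuous derivatives of orders one to three bounded by $L\ge2$, and
\begin{equation}\label{e:div}
\Ex\,\frac{\partial f^k}{\partial w^{k'}}(\zeta_*)=0\qquad(k'<k).
\end{equation}

In this section, $a\lesssim b$ means $a\le CL^Cb$, and a quantity is \emph{negligible} if it is $\lesssim\kappa^c$. The constants depend only on $K$, $d$, and the number of factors in the products considered. We shall prove that for every smooth recursion there are numbers $\epsilon_i$, with $\frac1N\sum_i\epsilon_i^2$ negligible, such that
\begin{equation}\label{e:claim}
|\Ex\varphi(\zeta_i)-\Ex\varphi(\zeta_*)|\le\epsilon_i
\end{equation}
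for all $C^2$ functions with $|\nabla^2\varphi(\zeta)|\le1+|\zeta|$.

We use three standard facts about functions of a standard Gaussian vector $\xi$ \cite{NP}. The first is the Poincar\'e inequality $\Var F\le\Ex|\nabla F|^2$. Applying it to $F$ and to $(F-\Ex F)^2$ gives the second,
\begin{equation}\label{e:P4}
\Ex|F-\Ex F|^4\le C\,\Ex|\nabla F|^4 .
\end{equation}
For the third, let $\xi'$ be an independent copy of $\xi$ and $\xi^\tau=\tau\xi+\sqrt{1-\tau^2}\xi'$. Then
\begin{equation}\label{e:cov}
\begin{gathered}
\Cov(F,G)=\Ex\langle\Gamma F,\nabla G\rangle,\\
\Gamma F\triangleq\int_0^1\Ex_{\xi'}(\nabla F)(\xi^\tau)\,{\rm d}\tau .
\end{gathered}
\end{equation}

Because $H$ is an isometry, the derivatives with respect to the seeds satisfy
\begin{equation}\label{e:lip}
\sum_i|\partial_h\zeta_i|^2\lesssim|h|^2 .
\end{equation}
By equivariance, $\zeta_i$ and $u_i^k$ have mean zero. Hence $\Ex|\zeta_i|^4\lesssim1$ by (\ref{e:P4}), and clearly $\Ex|\zeta_*|^4\lesssim1$.

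Claim (\ref{e:claim}) is trivial for $K=0$. We assume it for depth $K$ and \emph{every} width, and prove it for depth $K+1$ in three steps.

{\em 1) Centered products.} Consider any smooth recursion of depth $K$. A \emph{local} matrix is a block-diagonal matrix $D$ with blocks $D_{ii}=\varphi(\zeta_i)$. Here $\varphi$ takes values in the real-linear maps of $\bbC^{d'}$ for some $d'\le d$, satisfies $\varphi(\sfj\zeta)=\sfj\varphi(\zeta)\sfj^{-1}$, and is $\lesssim1$ together with its first two derivatives. Products and transposes of local matrices are local.

We let $H$ act on the site index. The matrix $\bar D=I\otimes\Ex\varphi(\zeta_*)$ commutes with $\sfj$, and hence with $H$. We call $D$ \emph{centered} if $\bar D=0$. A \emph{word} of length $r\ge1$ is a product
\[
A=HD_1HD_2\cdots D_{r-1}H
\]
with centered local factors. Let $|A_{mi}|$ be the Frobenius norm of a block, and $\|A\|_p^p=\sum_{m,i}|A_{mi}|^p$. All our products have operator norm $\lesssim1$, so the squared block norms in any row or column sum to $\lesssim1$. The Cauchy--Schwarz inequality gives
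\begin{equation}\label{e:max}
\frac1N\sum_m\Ex\max_i|A_{mi}|^2\le\Big(\frac1N\Ex\|A\|_4^4\Big)^{1/2}.
\end{equation}

We show that for every word $A$, centered local $D$, and local $D'$,
\begin{align}
\tfrac1N\Ex\|A\|_4^4&\quad\text{is negligible},\label{e:w1}\\
\tfrac1N\|\Ex[DAD']\|_2^2&\quad\text{is negligible}.\label{e:w2}
\end{align}
For $A=H$, (\ref{e:w1}) follows from the definition of $\kappa$. Suppose that (\ref{e:w1}) holds up to length $r$. We deduce (\ref{e:w2}) for length $r$ and then (\ref{e:w1}) for length $r+1$.

Let $A$ have length $r$, and put $B=AD'$. The product rule gives
\begin{equation}\label{e:prod}
\partial_hB=\sum_sA_s(\partial_hD_s)B_s ,
\end{equation}
where $D_s$ runs over the local factors of $B$, and $A_s$ and $B_s$ are the products to its left and right. Each $A_s$ is a word of length at most $r$. By (\ref{e:lip}),
\begin{equation}\label{e:dD}
\sum_l|(\partial_hD_s)_{ll}|^2\lesssim|h|^2 .
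\end{equation}
Write $\Ex[DB]=\Ex D\,\Ex B+\Ex[(D-\Ex D)B]$. Claim (\ref{e:claim}) gives $|\Ex D_{mm}|\lesssim\epsilon_m$, which settles the first term. For the second, it suffices to bound the matrix with blocks $\Cov(\beta_m,B_{mi})$, where $\beta_m$ is a fixed scalar entry of $D_{mm}$. Let $h_m=\Gamma\beta_m$, so that $|h_m|\lesssim1$. By (\ref{e:cov}) and (\ref{e:prod}), this matrix equals $\sum_s\Ex[M_sB_s]$, where
\[
(M_s)_{ml}=(A_s)_{ml}\,(\partial_{h_m}D_s)_{ll}.
\]
By (\ref{e:dD}),
\[
\|M_sB_s\|_2^2\lesssim\|M_s\|_2^2\lesssim\sum_m\max_l|(A_s)_{ml}|^2 .
\]
Jensen's inequality and (\ref{e:max}) now give (\ref{e:w2}).

Next let $A=HD_1A'$ have length $r+1$. Its blocks are $\lesssim1$, so
\[
\|\Ex A\|_4^4\lesssim\|\Ex A\|_2^2=\|\Ex[D_1A']\|_2^2,
\]
which is controlled by (\ref{e:w2}). For the fluctuations, expand $\partial_hA$ as in (\ref{e:prod}). Then (\ref{e:dD}) yields
\[
|\nabla A_{mi}|^2\lesssim\sum_{s,l}|(A_s)_{ml}|^2|(B_s)_{li}|^2 .
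\]
By Cauchy--Schwarz and the bound on the columns of $B_s$,
\[
|\nabla A_{mi}|^4\lesssim\sum_{s,l}|(A_s)_{ml}|^4|(B_s)_{li}|^2 .
\]
We sum over $m$ and $i$, use the bound on the rows of $B_s$, and apply (\ref{e:P4}). The result is $\Ex\|A-\Ex A\|_4^4\lesssim\sum_s\Ex\|A_s\|_4^4$. The words $A_s$ have length at most $r$, so (\ref{e:w1}) follows.

{\em 2) Covariances.} Now take a smooth recursion of depth $K+1$, and put $u^0=f^0=\xi$. The Jacobians satisfy
\[
\nabla u^k=\frac{\partial f^k}{\partial\xi}+\sum_{1\le k'<k}\frac{\partial f^k}{\partial w^{k'}}\,H\,\nabla u^{k'} .
\]
The partial derivatives are local matrices of the first $K$ layers. Thus $\nabla u^k$ is a sum of products $D_0HD_1\cdots HD_r$ in which, by (\ref{e:div}), all local factors except the last are centered. By (\ref{e:cov}),
\begin{equation}\label{e:cu}
\Cov(u^k,u^{k'})=\int_0^1\Ex\big[\nabla u^k(\xi)\,\nabla u^{k'}(\xi^\tau)^T\big]{\rm d}\tau .
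\end{equation}

Fix $\tau$ and run the first $K$ layers from $\xi$ and from $\xi^\tau$ side by side. This is a recursion of depth $K$ and width $2d$ with seeds $(\xi,\xi')$. In its Gaussian limit, each of the two runs has the original limit law. The doubled recursion is therefore smooth, uniformly in $\tau$, and centered matrices remain centered. Step~1 applies to it.

The product inside the expectation in (\ref{e:cu}) is a sum of terms $D_0HD_1\cdots HD_r$ with at most one uncentered factor. We claim that the off-diagonal blocks of the expectation of such a term have negligible $\frac1N\|\cdot\|_2^2$. For $r=0$ these blocks vanish. If $r\ge1$ and the uncentered factor is absent or at an end, the claim is (\ref{e:w2}), after a transposition if needed. Otherwise, split the uncentered factor as $D_s=(D_s-\bar D_s)+\bar D_s$. The first part is covered by (\ref{e:w2}). In the second,
\[
D_{s-1}H\bar D_sHD_{s+1}=D_{s-1}\bar D_sD_{s+1}
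\]
is one local factor. We obtain a term of the same form with $r-2$ in place of $r$, and the claim follows by induction.

The diagonal blocks of (\ref{e:cu}) are given by (\ref{e:claim}) at depth $K$, applied to the entries of $f^k(f^{k'})^T$. Up to an error with negligible $\frac1N\|\cdot\|_2^2$, we conclude that $\Cov(u^k,u^{k'})=I\otimes\Sigma_{kk'}$. This matrix commutes with $H$. Up to errors of the same size, therefore,
\[
\Cov(w^k,w^{k'})=I\otimes\Sigma_{kk'},\quad\Cov(w^k,\xi)=H(I\otimes\Sigma_{k0}).
\]
Since $\frac1N\sum_i|H_{ii}|^2\le\sqrt\kappa$, taking diagonal blocks shows that
\begin{equation}\label{e:cz}
\frac1N\sum_i|\Cov(\zeta_i)-\Cov(\zeta_*)|^2\quad\text{is negligible}.
\end{equation}

{\em 3) Normal approximation.} Differentiating (\ref{e:rec}) twice gives
\[
\partial_h^2w^k=H\Big(g^k+\sum_{k'<k}\frac{\partial f^k}{\partial w^{k'}}\,\partial_h^2w^{k'}\Big),
\]
where $g_i^k=\nabla^2f^k(\zeta_i)[\partial_h\zeta_i,\partial_h\zeta_i]$. By (\ref{e:lip}), $\sum_i|g_i^k|\lesssim|h|^2$. Unrolling the identity writes $\partial_h^2w^k$ as a sum of terms $Ag^{k'}$ with words $A$. For every real coordinate $\zeta_m^a$ of $\zeta_m$, we obtain
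\begin{equation}\label{e:hess}
\|\nabla^2\zeta_m^a\|_{\rm op}\lesssim\sum_A\max_i|A_{mi}| .
\end{equation}

Let $\Omega_m$ be the matrix with entries $\langle\Gamma\zeta_m^a,\nabla\zeta_m^b\rangle$. Its mean is $\Cov(\zeta_m)$ by (\ref{e:cov}). The gradients of the $\zeta_m^a$ are $\lesssim1$, so the Poincar\'e inequality gives
\[
\Ex|\Omega_m-\Ex\Omega_m|^2\lesssim\sum_a\Ex\|\nabla^2\zeta_m^a\|_{\rm op}^2 .
\]
By (\ref{e:max}), (\ref{e:w1}), (\ref{e:cz}), and (\ref{e:hess}), the average over $m$ of $\Ex|\Omega_m-\Cov(\zeta_*)|^2$ is negligible.

Take $\zeta_*$ independent of $\xi$, and let $\zeta(s)=\sqrt s\,\zeta_m+\sqrt{1-s}\,\zeta_*$. We apply (\ref{e:cov}) to $\zeta_m$ and Gaussian integration by parts to $\zeta_*$, and get
\[
\frac{\rm d}{{\rm d}s}\Ex\varphi(\zeta(s))=\frac12\Ex\big\langle\Omega_m-\Cov(\zeta_*),\nabla^2\varphi(\zeta(s))\big\rangle .
\]
Integration over $s$ and Cauchy--Schwarz give (\ref{e:claim}) at depth $K+1$. The induction is complete.

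It remains to pass to empirical distributions. Let $\mu$ be the empirical distribution of the $\zeta_i$ over a fixed set of at least $N/2$ sites, and let $\nu$ be the law of $\zeta_*$. By (\ref{e:lip}) and the Poincar\'e inequality, the characteristic function $\hat\mu(\theta)$ has variance $\lesssim|\theta|^2/N\le|\theta|^2\kappa$. With (\ref{e:claim}), this gives $\Ex|\hat\mu(\theta)-\hat\nu(\theta)|\le(1+|\theta|^2)\epsilon$ for a negligible $\epsilon$.

Let $p=2d(K+1)$ and $R\ge1$. Convolve $\mu$ and $\nu$ with ${\cal N}(0,R^{-2}I_p)$, which moves each by at most $\sqrt p/R$ in $W_2$. By Fourier inversion, the resulting densities satisfy $\Ex\|\mu'-\nu'\|_\infty\le CR^{p+2}\epsilon$. We use the inequality $W_2^2(\mu',\nu')\le2\int|\zeta|^2|\mu'-\nu'|$ \cite[Thm.~6.15]{Villani} and bound the part $|\zeta|>R$ by fourth moments. This yields
\[
\Ex W_2^2(\mu,\nu)\lesssim R^{-2}+R^{2p+4}\epsilon .
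\]
Taking $R$ to be a small power of $1/\kappa$ proves the following.

\begin{Proposition}\label{p:smooth}
Consider a smooth equivariant recursion (\ref{e:rec}) with a Hermitian unitary matrix $H$. The empirical distribution $\mu$ of its states over any fixed set of at least half of the sites satisfies
\[
\Ex W_2^2\big(\mu,{\rm law}(\zeta_*)\big)\le CL^C\kappa(H)^c,
\]
where $C$ and $c$ depend only on $K$ and $d$.
\end{Proposition}

\section{State Evolution}

We now apply Proposition~\ref{p:smooth} to GTurbo-SR. The algorithm has discontinuous steps and data-dependent variances, so we compare it with a smooth recursion. In this section, constants depend on the model and on $T$.

{\em 1) The recursion.} We use $2N$ sites and
\[
H=\begin{bmatrix}{\bf 0}&\qU^H\\ \qU&{\bf 0}\end{bmatrix},\qquad\kappa(H)=\kappa(\qU).
\]
A seed $(\xi^{(1)},\dots,\xi^{(4)})\in\bbC^4$ generates $(x,n,S)$ as follows. Thresholds on $|\xi^{(1)}|$ select a mixture component $q$, and the quadrant of $\xi^{(1)}$ selects $\omega\in\{1,\sfj,-1,-\sfj\}$ in cyclic order. We set $x=\omega\mu_q+\sqrt{\varsigma_q/2}\,\xi^{(2)}$ and $n=\sigma\xi^{(3)}/\sqrt2$. A threshold on $|\xi^{(4)}|$ determines $S$. These variables have the required law. Multiplying the seed by $\sfj$ maps $(x,n,S)$ to $(\sfj x,\sfj n,S)$.

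Name the layers $w^1=z$, $w^{2t}=r^t-x$, and $w^{2t+1}=p^t$, padded with zeros to width four. With the SE values in place of the computed variances, (\ref{e:A}) and (\ref{e:B}) become (\ref{e:rec}) with $f^1=x$ and
\begin{equation}\label{e:f}
\begin{aligned}
f^{2t}&=\frac1{\eta^t}\Big(\frac{\hat z^t}{a^t}-\frac{p^{t-1}}{v^{t-1}}\Big)-z,\\
f^{2t+1}&=v^t\Big(\frac{\hat x^t}{b^t}-\eta^tr^t\Big).
\end{aligned}
\end{equation}
The algorithm reads $(x,r^t)$ on the first $N$ sites and $(n,S,z,p^t)$ on the last $N$. The remaining variables do not affect these. The symmetries of the prior and of the quantizer make the $f^k$ equivariant almost everywhere.

{\em 2) The Gaussian limit.} We write $X,Z,R^t,P^t$ for the limit variables. By equivariance, all pseudo-covariances vanish. We show by induction that $Z-P^t\sim\CN(0,v^t)$ is independent of $P^t$. This holds for $t=0$. Assume it for $t-1$, and write $P=P^{t-1}$, $v=v^{t-1}$, $v'=v^t$, omitting the index $t$ elsewhere.

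Module A then computes a true conditional mean $\hat Z$. The errors $\hat Z-Z$ and $P-Z$ are orthogonal to $P$. Their variances are $a$ and $v$, and their covariance is $a$. Consequently,
\[
f^{2t}=\frac1\eta\Big(\frac{\hat Z-Z}a-\frac{P-Z}v\Big)
\]
is orthogonal to $P$ and to $P-Z$, and its variance is $\eta^{-2}(1/a-1/v)=1/\eta$. Thus $R-X\sim\CN(0,1/\eta)$, independently of $X$.

Module B therefore also computes a true conditional mean $\hat X$. The error $\hat X-X$ has variance $b$, covariance $b$ with $R-X$, and covariance $-b$ with $X$. Consequently,
\[
f^{2t+1}-X=v'\Big(\frac{\hat X-X}b-\eta(R-X)\Big)
\]
is orthogonal to $R-X$, has variance $v'$, and has covariance $-v'$ with $X$. It is hence orthogonal to $f^{2t+1}$. The pair $(Z,P^t)$ has the covariance of $(X,f^{2t+1})$, which completes the induction.

We have also seen that each $f^k(\zeta_*)$ is orthogonal to the layers that it uses. Given these layers and $\xi_*$, any other layer has a conditional mean that is linear in them. Therefore
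\begin{equation}\label{e:orth}
\Ex f^k(\zeta_*)(w_*^{k'})^T=0\qquad(k'<k).
\end{equation}

{\em 3) Stability.} Let $\theta$ list the variance parameters, and let $\theta_*$ be their SE values. Let $F(\zeta,\theta)$ be any of $f^k$, $\hat z^t$, $\hat x^t$, or the square root of a posterior variance. For small $\epsilon$ and any random $\zeta$ defined jointly with $\zeta_*$, we claim that
\begin{multline}\label{e:stab}
\|\zeta-\zeta_*\|_{L^2}+|\theta-\theta_*|\le\epsilon\\
\Longrightarrow\ \|F(\zeta,\theta)-F(\zeta_*,\theta_*)\|_{L^2}\le C\epsilon^{1/8}.
\end{multline}

For $\theta$ near $\theta_*$, both posteriors have $s$th moments of order $(1+|\zeta|)^s$ for every $s$. In module B, the posterior is a Gaussian mixture with bounded variances and linearly growing means. In module A, $z+n$ is a Gaussian restricted to a quantizer cell, and $z$ given $z+n$ is Gaussian with a linear mean. It follows that $|F|\le C(1+|\zeta|)$.

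The function $F$ can jump only where a seed or $z+n$ crosses a threshold or a quadrant boundary. Away from these boundaries, a derivative of a posterior moment is a posterior covariance of two polynomials, so it grows at most polynomially. Since $Z\sim\CN(0,1)$, the point $\zeta_*$ lies within $\sqrt\epsilon$ of a boundary with probability at most $C\sqrt\epsilon$. Also, $|\zeta-\zeta_*|>\sqrt\epsilon$ has probability at most $\epsilon$.

Outside these two events, the difference in (\ref{e:stab}) is at most $C(1+|\zeta_*|)^C\epsilon^{1/4}$. On them, it is at most $C(1+|\zeta_*|+|\zeta-\zeta_*|)$. H\"older's inequality gives (\ref{e:stab}).

{\em 4) Smoothing.} For small $\delta>0$, let $\Pi$ be the projection onto the disc of radius $1/\delta$. Put $f^{k,\delta}(\zeta)=\Ex_g\Pi f^k(\zeta+\delta g)$, where $g$ is standard Gaussian. This function is equivariant, and its derivatives of orders one to three are at most $C\delta^{-4}$. Define a new recursion and its Gaussian limit $\tilde\zeta_*$ layer by layer through
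\begin{equation}\label{e:ft}
\tilde f^k=f^{k,\delta}-\sum_{k'<k}\Ex\Big[\frac{\partial f^{k,\delta}}{\partial w^{k'}}(\tilde\zeta_*)\Big]w^{k'} .
\end{equation}
The coefficients commute with $\sfj$. This recursion is thus equivariant and smooth, with $L\le C\delta^{-4}$.

We couple the two limits with a common $\xi_*$. The family $(w_*^k,\tilde w_*^k)_k$ is taken Gaussian and independent of $\xi_*$, with the covariance of $(f^k(\zeta_*),\tilde f^k(\tilde\zeta_*))_k$. Then
\begin{equation}\label{e:close}
\|\tilde w_*^k-w_*^k\|_{L^2}=\|\tilde f^k(\tilde\zeta_*)-f^k(\zeta_*)\|_{L^2}\le C\delta^c .
\end{equation}
Indeed, assume this for the earlier layers, and let $E=f^{k,\delta}(\tilde\zeta_*)-f^k(\zeta_*)$. The projection moves $f^k(\zeta_*)$ by at most $\delta\|f^k(\zeta_*)\|_{L^4}^2$ in $L^2$. Hence (\ref{e:stab}) and Jensen's inequality give $\|E\|_{L^2}\le C\delta^c$.

By Gaussian integration by parts, the sum in (\ref{e:ft}), evaluated at $\tilde\zeta_*$, is the orthogonal projection of $f^{k,\delta}(\tilde\zeta_*)$ onto the earlier $\tilde w_*^{k'}$. The conditional means of these vectors, given $\xi_*$ and the earlier $w_*^{k'}$, are linear in the latter. By (\ref{e:orth}), $f^k(\zeta_*)$ has projection zero. The sum is therefore the projection of $E$, and (\ref{e:close}) follows. No covariance matrix needs to be invertible here.

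{\em 5) Comparison.} Choose $\delta=\kappa(\qU)^{c_1}$ with $c_1>0$ small enough. By Proposition~\ref{p:smooth} and Markov's inequality, the following event has probability at least $1-C\delta$: on each half of the sites, the smooth states $\tilde\zeta_i$ have an empirical distribution within $\delta^5$ of the law of $\tilde\zeta_*$ in $W_2$. Fix seeds in this event and run the actual algorithm on them.

Suppose that, before layer $k$, its variances are within $C\delta^c$ of the SE values, and its vectors are within $C\delta^c$ of the smooth ones in root mean square. Let $i$ be a uniform site in the half where $f^k$ is evaluated. Couple it with $(\tilde\zeta_*,\zeta_*)$ so that $\|\tilde\zeta_i-\tilde\zeta_*\|_{L^2}\le\delta^5$. By (\ref{e:close}), the actual arguments of layer $k$ at site $i$ are within $C\delta^c$ in $L^2$ of their counterparts in $\zeta_*$.

For $k\ge2$, apply (\ref{e:stab}) to the square root of the posterior variance. The new average $\hat a^t$ or $\hat b^t$ is within $C\delta^c$ of its SE value, and then so is $\hat\eta^t$ or $\hat v^t$. In particular, these numbers are positive and finite for small $\delta$. Next apply (\ref{e:stab}) to $f^k$. The actual update $u_i^k$ and the smooth update $\tilde u_i^k$ satisfy
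\[
\|u_i^k-f^k(\zeta_*)\|_{L^2}\le C\delta^c,\quad
\|\tilde u_i^k-\tilde f^k(\tilde\zeta_*)\|_{L^2}\le CL\delta^5 .
\]
With (\ref{e:close}), the two updates differ by at most $C\delta^c$ in root mean square. Multiplication by $\qU$ or $\qU^H$ preserves this distance, so the induction continues through all $2T+1$ layers.

Finally, we apply (\ref{e:stab}) to $x$, $\hat z^t$, and $\hat x^t$, and obtain $\Lambda_T\le C\delta^c$. If $\delta$ is not small, the bounds below are trivial after enlarging $C$. We have proved the following.

\begin{Proposition}\label{p:se}
For every model of Section~\ref{s:model} and every $T$, there are $C,c>0$ such that, for all $N$ and all unitary $\qU$,
\begin{equation}
\calE_T(\qU)\le C\kappa(\qU)^c .
\end{equation}
With probability at least $1-C\kappa(\qU)^c$, the empirical distributions of $(x_i,r_i^t)$ and $(z_m,p_m^t)$, $t\le T$, are within $C\kappa(\qU)^c$ in $W_2$ of the laws of $(X,R^t)$ and $(Z,P^t)$.
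\end{Proposition}

The proposition also holds if exactly $\lfloor\alpha N\rfloor$ rows are drawn uniformly. Such a selection is obtained from the independent one by adding or deleting random rows, at most $N^{3/4}+1$ of them except with probability $N^{-1/2}$. This amounts to resetting $\xi^{(4)}$ to a constant at those sites. By H\"older's inequality, the seeds move by at most $CN^{-1/16}$ in root mean square, except with probability $C/N$. Since $1/N\le\kappa(\qU)$, Step~5 absorbs the change.

\section{Lower Bounds}

We next show that $\kappa$ cannot be dispensed with. Consider the one-bit quantizer and the BG prior with $0<\rho<1$. In the first iteration, with $y_m=z_m+n_m$,
\[
\hat z_m^1=\frac{S_m\big({\rm sign}\,{\rm Re}\,y_m+\sfj\,{\rm sign}\,{\rm Im}\,y_m\big)}{\sqrt{\pi(1+\sigma^2)}},
\]
where the sign takes the values $\pm1$. Given the support of $\qx$, we have $z_m\sim\CN(0,V_m)$ with $V_m=\rho^{-1}\sum_{i:x_i\ne0}|U_{mi}|^2$. These variances lie in $[0,1/\rho]$ and satisfy
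\[
\Ex V_m=1,\qquad\frac1N\sum_m\Var V_m=\frac{1-\rho}\rho\,\kappa(\qU).
\]
Let $\psi(V)=V/\sqrt{V+\sigma^2}$, with $\psi(0)=0$. The conditional mean of ${\rm Re}\,z_m\cdot{\rm sign}\,{\rm Re}\,y_m$ is $\psi(V_m)/\sqrt\pi$, and likewise for the imaginary part. Expanding $\|\hat\qz^1-\qz\|^2$ gives the exact identity
\[
\Ex\,\MSE_\sfA^1-a^1=\frac{4\alpha}{\pi N\sqrt{1+\sigma^2}}\sum_m\big(\psi(1)-\Ex\psi(V_m)\big).
\]
On $(0,1/\rho]$ we have $-\psi''\ge\frac14(1/\rho+\sigma^2)^{-3/2}$. Taylor's formula therefore yields
\begin{equation}\label{e:biasA}
\Ex\,\MSE_\sfA^1-a^1\ge c_0(1-\rho)\kappa(\qU),
\end{equation}
where
\[
c_0=\frac{\alpha\sqrt\rho}{2\pi(1+\sigma^2)^{1/2}(1+\rho\sigma^2)^{3/2}} .
\]

The cap in the definition of $\calE_T$ costs only a constant factor. Let $\Lambda=|\MSE_\sfA^1-a^1|$ and $Y=\|\qx\|^2/N$, so that $\Lambda\le2Y+2$. For $R>1$,
\[
\Lambda\le(2R+2)\min\{1,\Lambda\}+\frac{(Y-1)^2}{2(R-1)} .
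\]
Here $\Ex(Y-1)^2\le2/(\rho N)\le2\kappa(\qU)/\rho$. Taking $R$ to be a large constant, we deduce from (\ref{e:biasA}) that $\calE_T(\qU)\ge c\,\kappa(\qU)$.

The deviation also reaches the output of module B. Let $\gamma=1-\rho\le1/2$ and $\qx_\sfA=\qU^H\hat\qz^1$. The number $\hat\eta=\hat\eta^1$ depends only on the selection and is less than $2$. Moreover, $\hat\eta\,\qr^1=(1+\hat\eta)\qx_\sfA$. The BG posterior mean is then
\[
\hat x_i^1=\frac{1+\hat\eta}{\rho+\hat\eta}\cdot
\frac{x_{\sfA,i}}{1+\gamma\rho^{-2}(\rho+\hat\eta)\,e^{-\lambda|x_{\sfA,i}|^2}}
\]
for some $\lambda>0$ determined by $\hat\eta$ and $\rho$. If no row is selected, we set $\hat\qx^1=\qx_\sfA={\bf 0}$. Since $se^{-s}$ is bounded for $s\ge0$, we can write $\hat\qx^1=\qx_\sfA+\Delta(\qx_\sfA)$, where $\Delta({\bf 0})={\bf 0}$ and $\Delta$ is $C\gamma$-Lipschitz with an absolute constant $C$. Thus
\begin{equation}\label{e:cross}
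\MSE_\sfB^1\ge\MSE_\sfA^1+\tfrac2N{\rm Re}\langle\qx_\sfA-\qx,\Delta(\qx_\sfA)\rangle .
\end{equation}

Generate $\qx$ by erasing and rescaling the entries of a vector $\qx^\circ$ with i.i.d.\ $\CN(0,1)$ entries. Measure both vectors with the same noise and selection, and mark quantities derived from $\qx^\circ$ by a circle. Then $\Ex|z_m-z_m^\circ|^2=\Ex|x_i-x_i^\circ|^2\le2\gamma$. A sign can differ only if the corresponding part of $y_m^\circ$ has modulus at most $\gamma^{1/3}$, or if $|z_m-z_m^\circ|>\gamma^{1/3}$. Hence $\Ex\|\qx_\sfA-\qx_\sfA^\circ\|^2\le CN\gamma^{1/3}$.

The entries of $\qz^\circ$ are independent, so $\qx_\sfA^\circ$ is the exact conditional mean of $\qx^\circ$ given its observations and the selection. The last term of (\ref{e:cross}) therefore has mean zero for $\qx^\circ$. By Cauchy--Schwarz, its mean for $\qx$ is at most $C\gamma^{7/6}$ in modulus. Since $b^1\le1/(1+\eta^1)=a^1$, we arrive at the following.

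\begin{Proposition}\label{p:low}
Consider the one-bit quantizer and the BG prior with $0<\rho<1$. There is $c>0$, depending only on $(\alpha,\rho,\sigma^2)$, such that every unitary $\qU$ and every $T\ge1$ satisfy
\begin{equation}\label{e:low}
\calE_T(\qU)\ge c\,\kappa(\qU).
\end{equation}
If $\rho\ge1/2$, then, with an absolute constant $C$,
\begin{equation}\label{e:biasB}
\Ex\,\MSE_\sfB^1-b^1\ge c_0(1-\rho)\kappa(\qU)-C(1-\rho)^{7/6}.
\end{equation}
\end{Proposition}

Suppose that $\MSE_\sfB^1\to b^1$ in probability along a sequence of matrices, for some $\rho\in[1/2,1)$. Because $\MSE_\sfB^1\le2Y+C$, the means converge as well. Then (\ref{e:biasB}) gives $\limsup\kappa\le C(1-\rho)^{1/6}/c_0$, which tends to zero as $\rho\to1$. Together with Proposition~\ref{p:se}, this characterizes the admissible matrices.

\begin{Proposition}\label{p:iff}
For unitary matrices $\qU_N$ of size $N\to\infty$, the following are equivalent.
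\begin{enumerate}
\item $\kappa(\qU_N)\to0$.
\item For every model of Section~\ref{s:model} and every $t$, $\MSE_\sfB^t\to b^t$ in probability.
\item For some $(\alpha,\sigma^2)$, the one-bit quantizer, and every BG prior, $\MSE_\sfB^1\to b^1$ in probability.
\end{enumerate}
\end{Proposition}

We turn to the cost of the transform. A \emph{butterfly} is an arbitrary $2\times2$ unitary matrix acting on two coordinates. Let $G(\qU)$ be the least number of butterflies needed to compute $\qU$, where permutations and phase factors are free. Following \cite{Ailon}, consider the entropy
\[
{\cal H}(\qU)=-\sum_{m,i}|U_{mi}|^2\log_2|U_{mi}|^2 ,
\]
which is zero for the identity. A butterfly mixes two rows and preserves their joint mass $s_i$ in each column $i$. Before and after, this mass contributes between $-s_i\log_2s_i$ and $-s_i\log_2s_i+s_i$ to the entropy. Since $\sum_is_i=2$, a butterfly adds at most $2$. Jensen's inequality with the weights $|U_{mi}|^2/N$ then gives
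\begin{equation}\label{e:gates}
G(\qU)\ge\frac12{\cal H}(\qU)\ge\frac N2\log_2\frac1{\kappa(\qU)} .
\end{equation}

For a matching construction, let $\ell$ be a power of two with $\ell^2\le N$. Place $\lfloor N/\ell\rfloor$ DFT blocks of size $\ell$ on the diagonal, and complete the matrix with an identity block. This matrix has $\kappa\le1/\ell+\ell/N\le2/\ell$ and $G\le\frac N2\log_2\ell$. By Proposition~\ref{p:se}, a block size polynomial in $1/\epsilon$ gives $\calE_T\le\epsilon$. Combining this with (\ref{e:low}) and (\ref{e:gates}), we obtain the last proposition.

\begin{Proposition}\label{p:cost}
Fix $T$, $\alpha$, $\sigma^2$, the one-bit quantizer, and a BG prior with $0<\rho<1$. There are $C,c>0$ such that, for $0<\epsilon\le1/2$ and $N\ge\epsilon^{-C}$,
\[
\frac N2\log_2\frac c\epsilon\le\min_{\qU:\,\calE_T(\qU)\le\epsilon}G(\qU)\le CN\log_2\frac1\epsilon .
\]
The upper bound holds for every model of Section~\ref{s:model}.
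\end{Proposition}

\section{Examples}

The DFT, scrambled or not, and all Hadamard matrices have $\kappa=1/N$. For them $\calE_T\le CN^{-c}$, which covers the quantized models simulated in \cite{Liu16}.

Let $\qU$ be the $k$-fold Kronecker power of the plane rotation by $\pi/8$, so that $N=2^k$. Its largest entry is $\cos^k(\pi/8)\approx N^{-0.114}$, far above the flatness level required in \cite{DLS,DSL,WZF,Gorini}. Nevertheless, $\kappa=(3/4)^k$, and the SE holds with a polynomial rate. In contrast, the Haar wavelet matrix has $\kappa\to\sum_{k\ge1}4^{-k}=1/3$, and the SE fails for one-bit measurements of sparse BG signals.

DFT blocks of slowly growing size follow the SE asymptotically while $G/N$ tends to infinity as slowly as we wish. By (\ref{e:gates}) and Proposition~\ref{p:iff}, no sequence with $G=O(N)$ does so for all the models.

The symmetry assumption on the prior cannot simply be deleted. For a real signal and a real Hadamard matrix, $\qz$ is real. Its empirical distribution then stays away from $\CN(0,1)$, although $\kappa=1/N$.

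\section{Conclusion}

For randomly selected rows and the symmetric models of Section~\ref{s:model}, we showed that the SE of GTurbo-SR is valid throughout the class exactly when $\kappa(\qU)\to0$. For one-bit measurements of sparse BG signals, we also determined the order of the number of butterflies needed for a given accuracy. The number of iterations is fixed throughout. The exponent in Proposition~\ref{p:se} depends on this number and has not been optimized; Proposition~\ref{p:low} shows that it cannot exceed one in general. Our argument uses the randomness of the signal, so it does not cover the deterministic initializations of \cite{Gorini}. A quantitative universality result for a different ensemble, rank-one quadratic sensing, is given in \cite{Nguyen26}.

\end{document}
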